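# One-way Einstein–Podolsky–Rosen steering of multimode Gaussian states under arbitrary measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that there are bipartite Gaussian states, on a large but finite number of modes, which are steerable in one direction and admit a local hidden state model for all measurements in the other. These states are Bell local, yet violate a Bell inequality after a local filter. The result follows from a theorem on thermal attenuators. If the output noise lies below the entanglement breaking threshold by a fraction $c_0(1+\log n)^{-6}$, then all measurements on $n$ modes become jointly measurable once the transmissivity is below a positive threshold depending on $n$. The steerable direction uses collective non-Gaussian measurements, and the constants are not made explicit.

## 1. Introduction

Entanglement and Bell nonlocality treat two observers on an equal footing. Einstein–Podolsky–Rosen (EPR) steering does not, since one party's measurements are trusted and the other's are not. Wiseman, Jones and Doherty [1] therefore asked whether a state can be steerable in only one direction. In finite dimension the answer is positive, even for general measurements [2, 3]. The proofs rest on local models descending from those of Werner [4] and Barrett [5].

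The phenomenon was first predicted and observed with Gaussian states of light, under a restriction to Gaussian measurements [6, 7]. Under that restriction steering is decided by the covariance matrix (CM). For instance, Adesso and Simon [8] derived a strict monogamy constraint for it from the strong subadditivity of the log-determinant. They also pointed out that non-Gaussian measurements can evade such constraints. Indeed, Wollmann *et al* [9] and Ji *et al* [10] showed that some Gaussian states which appear one-way steerable are steerable both ways. More recently, Mehboudi *et al* [11] proved that no pure-loss channel of nonzero transmissivity makes all measurements jointly measurable.

To our knowledge, it has remained open whether any Gaussian state is one-way steerable when measurements are unrestricted. The closest available models are those of Rahimi-Keshari *et al* [12] and of Jabbour and Brask [13]. They cover measurements whose suitably smoothed Wigner functions are nonnegative. In finite dimension, white noise followed by erasure makes all measurements jointly measurable [14, 15], but the tolerable transmission in those models vanishes exponentially with the dimension.

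In this Letter we construct a model for all measurements on $n$ modes that have undergone thermal noise and strong loss (Theorem 1). The essential point is quantitative: the model works beyond the entanglement breaking threshold by a margin that decays only polylogarithmically in $n$. The surviving entanglement can then accumulate over many modes and give steering in the opposite direction. We obtain one-way steerable Gaussian states for all sufficiently large $n$ (Theorem 2). In particular, steering and Bell nonlocality are inequivalent for multimode Gaussian states under arbitrary measurements.

## 2. Continuous variable systems and incompatibility breaking channels

We represent $n$ modes on the Fock space $\mathcal F$ of entire functions on $\mathbb C^n$, with
$$\langle g|f\rangle=\int \bar g f\,e^{-|z|^2}dz .$$
Here $dz$ is Lebesgue measure divided by $\pi^n$. We write $z\cdot w=\sum_j z_jw_j$, and $B_t$ for the closed ball of radius $t$ about the origin. The photon number is $N=z\cdot\partial$, the displacement operators are $D_w$, and $|w\rangle=D_w|0\rangle$. Recall that $\int D_wXD_w^\dagger\,dw=(\operatorname{tr}X)\,\mathbb I$.

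The thermal attenuator $\mathcal E_{\tau,\nu}$, with $0<\tau\le1$ and $\nu\ge0$, sends a single-mode coherent state $|w\rangle$ to the thermal state of mean photon number $\nu$ displaced by $\sqrt\tau w$. On CMs, with the vacuum normalised to $\mathbb I$, it acts as
$$V\mapsto\tau V+(2\nu+1-\tau)\mathbb I .$$
It is entanglement breaking iff $\nu\ge\tau$ [16]. We denote additive noise by $\mathcal A_\nu=\mathcal E_{1,\nu}^{\otimes n}$ and pure loss by $\mathcal L_\tau=\mathcal E_{\tau,0}^{\otimes n}$. Then $\mathcal E_{\tau,\tau\nu}^{\otimes n}=\mathcal L_\tau\mathcal A_\nu$ and $\mathcal A_\nu^*=\mathcal A_\nu$.

A channel $\mathcal E$ is *incompatibility breaking* [17] if there is one positive operator valued measure (POVM) $G$ such that, for every POVM $\{M_x\}$,
$$\mathcal E^*(M_x)=\int p(x|\lambda)\,G(d\lambda)\tag{1}$$
for some conditional probabilities $p$. A state $\rho_{AB}$ is *unsteerable from $A$ to $B$* if there is one ensemble of states $\sigma_\lambda$, with probability measure $\pi$, such that for every POVM on $A$
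$$\operatorname{tr}_A[(M_x\otimes\mathbb I)\rho_{AB}]=\int p(x|\lambda)\,\sigma_\lambda\,\pi(d\lambda).\tag{2}$$
Such a state is Bell local for all POVMs. If $A$ is the output of an incompatibility breaking channel, then (2) follows by measuring $G$ on the input [18].

It suffices to treat countably many outcomes. For a standard Borel outcome space, one embeds it in $\{0,1\}^{\mathbb N}$ and takes a weak\* limit of the responses to its finite coarse-grainings.

Throughout, $L=1+\log n$. Our central result is the following.

**Theorem 1 (Joint measurability beyond entanglement breaking).** *There is an absolute constant $c_0\in(0,1/2)$ with the following property. Put $\epsilon_n=c_0L^{-6}$. For every $n$ there is $\tau_n\in(0,1/2]$ such that $\mathcal E_{\tau,(1-\epsilon_n)\tau}^{\otimes n}$ is incompatibility breaking for all $0<\tau\le\tau_n$.*

The proof has three parts. We first approximate vectors by members of short lists, with an error that is small relative to the noise. We then turn these approximations into an exact model in which Alice may decline to answer. Finally, we use the loss to remove this option.

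## 3. Approximation from short lists

For an entire function $f$, put $\|f\|_\sigma=\sup_z|f(z)|e^{-\sigma|z|^2}$. For $\zeta=(a,b)\in\mathbb C^{2n}$, consider the windowed Fourier transform
$$W_{f,g}(\zeta)=\int f(z)\overline{g(z)}\,e^{-|z-a|^2+b\cdot\bar z-\bar b\cdot z}\,dz .$$
Thus $W_{f,g}(0)=\langle g|f\rangle$. We write $\simeq$ for equality up to a phase that may depend on the point and on parameters, but not on $f$ or $g$.

With $\alpha=a+b$ and $\beta=\bar a-\bar b$, we have $|\alpha|^2+|\beta|^2=2|\zeta|^2$ and
$$W_{f,g}(\zeta)\simeq e^{-|\zeta|^2/2}A_{f,g}(\alpha,\beta),\qquad A_{f,g}(\alpha,\beta)=e^{-\alpha\cdot\beta/2}\int f\bar g\,e^{\alpha\cdot\bar z+\beta\cdot z-|z|^2}dz .\tag{3}$$
The function $A_{f,g}$ is entire. For $f=e^{s\cdot z}$ and $g=e^{s'\cdot z}$ it is
$$A_{f,g}=\exp(s\cdot\bar s'+s\cdot\alpha+\bar s'\cdot\beta+\alpha\cdot\beta/2).\tag{4}$$
If $\|f\|_\sigma<\infty$, then $f(z)=(4\sigma)^n\int f(w)e^{4\sigma(z\cdot\bar w-|w|^2)}dw$. By Fubini's theorem, the identities in the next two proofs therefore need only be checked on exponentials.

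**Lemma 1.** *For $\sigma\le1/8$ and $t>0$,*
$$|W_{f,g}(a,b)|\le2^n\|f\|_\sigma\|g\|_\sigma\,e^{4\sigma|a|^2-|b|^2/2},\tag{5}$$
$$|f(a)g(a)|\le t^{2n}\sup_{|b|\le t}|W_{f,g}(a,b)|+8^n\|f\|_\sigma\|g\|_\sigma\,e^{4\sigma|a|^2-t^2/4}.\tag{6}$$

*Proof.* Let $Z$ have density $e^{-|z|^2}$. Then
$$W_{f,g}(a,b)\simeq e^{-|b|^2}\,\mathbb E\,f(a+b+Z)\overline{g(a-b+Z)} .$$
The squared norms of the two arguments add up to at most $4|a|^2+2|b|^2+4|Z|^2$, which gives (5). Fourier inversion gives $|f(a)g(a)|\le\int|W_{f,g}(a,b)|\,db$. Splitting this integral at $|b|=t$ and using (5) gives (6). ∎

We shall use complexified versions of the usual Weyl and metaplectic covariances [19].

**Lemma 2.** *Let $\|f\|_\sigma,\|g\|_\sigma<\infty$ for some $\sigma<1/100$.*

*(i) If $f'=e^{p\cdot z}f(z+w)$ and $g'=e^{p'\cdot z}g(z+w')$, then, up to a nonzero constant independent of $f$ and $g$,*
$$A_{f',g'}(\alpha,\beta)=e^{[\alpha\cdot(p-\bar w')+\beta\cdot(\bar p'-w)]/2}\,A_{f,g}(\alpha+w+\bar p',\ \beta+p+\bar w').$$

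*(ii) Let $q$ be a holomorphic polynomial of degree at most two whose Hessian has norm at most $1/100$. By the Takagi factorisation, choose unitary coordinates in which its quadratic part is $-\frac12\sum_jz_j^2\tan\theta_j$, with $0\le\theta_j<\pi/2$. With independent standard real Gaussians $X_j$, put*
$$(H_\pm f)(z)=\prod_j\sqrt{\cos\theta_j}\ \ \mathbb E\,f\Big(\big(\cos\theta_j\,(z_j+\sqrt{\pm\tan\theta_j}\,X_j)\big)_{j}\Big).$$
*There is a Euclidean isometry $J$ of $\mathbb C^{2n}$, with $|J0|=|\nabla q(0)|$, such that*
$$W_{H_+(e^{-q}f),\,H_-(e^qg)}\simeq W_{f,g}\circ J .$$

*Proof.* Part (i) follows from (4).

In (ii), the constant term of $q$ changes $W$ by a phase. The linear term translates $b$ by a vector of length $|\nabla q(0)|$. For the quadratic term we may work mode by mode. A Gaussian integral gives
$$H_\pm\big(e^{\pm z^2\tan\theta/2+sz}\big)=(\cos\theta)^{-1/2}\exp\big[\pm\tfrac12(z^2+s^2)\tan\theta+sz/\cos\theta\big].$$
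Inserting these functions in (3) gives (4) with $(\alpha,\beta)$ replaced by $(\alpha\cos\theta-\beta\sin\theta,\ \alpha\sin\theta+\beta\cos\theta)$. This rotation preserves $|\zeta|$. ∎

We also need two facts from potential theory. The first determines the dependence of Theorem 1 on $n$. Its proof combines a Campanato-type comparison of scales with the dyadic summation familiar from the theory of quasi-linear maps [20]. From now on, $C$ denotes absolute constants.

**Lemma 3.** *Let $R\ge4$, and let $u$ be plurisubharmonic near $B_R\subset\mathbb C^n$, with $u(0)=0$ and $u\le R^3$ on $B_R$. Suppose that, for each $z\in B_R$, the mean of $u$ on the circle $\{e^{i\varphi}z\}$ is at most $1+|z|^2$. Then there is a holomorphic polynomial $q$ of degree at most two, with $q(0)=0$, such that on $B_1$*
$$u\le\operatorname{Re}q+CL,\qquad |q|\le4\sup_{B_1}u+CL .$$

*Proof.* All circle means of $u$ are nonnegative. For $|z|=1$ and $j=1,2$, put
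$$q_j(z)=\frac1\pi\int_0^{2\pi}u(e^{i\varphi}z)e^{-ij\varphi}d\varphi ,$$
and extend $q_j$ by $q_j(wz)=w^jq_j(z)$ for $w\in\mathbb C$. Suppose that $u\le\operatorname{Re}q+K$ on such a circle, where $q$ has homogeneous parts $q^{(1)},q^{(2)}$. The nonnegative function $\operatorname{Re}q+K-u$ has mean at most $K$, so
$$|q_j(z)-q^{(j)}(z)|\le2K.\tag{7}$$
Taking $q=0$ gives $|q_j|\le2\sup_{B_1}u$ on $B_1$. Hence the second claim follows from the first.

Suppose first that $n\le2$. Let $u_j$ be the Poisson integral of $u$ on the sphere of radius $2^j$, for $1\le j\le j_0=\lfloor\log_2R\rfloor$. The function $u_{j+1}-u_j$ is nonnegative and harmonic inside $B_{2^j}$, and its value at the origin is at most $1+4^{j+1}$. Its third derivatives on $B_1$ are therefore at most $C2^{-j}$. In the same way, those of $R^3-u_{j_0}\ge0$ are at most $C$.

Summing, we find $u\le u_1\le P+C$ on $B_1$, where $P$ is the second-order Taylor polynomial of $u_1$. Since $P$ is harmonic, $P=u_1(0)+\operatorname{Re}q+P'$ with $P'$ a traceless Hermitian form, and $u_1(0)\le5$. Taking circle means gives $P'\ge-C$ on $B_1$. Tracelessness then gives $P'\le C$, which proves the claim for $n\le2$.

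For general $n$, apply this case and (7) on every complex two-dimensional subspace. We obtain $u\le\psi+C$ on $B_1$, where $\psi=\operatorname{Re}(q_1+q_2)$, together with
$$|q_1(z+w)-q_1(z)-q_1(w)|\le C(|z|+|w|),$$
$$|q_2(z+w)+q_2(z-w)-2q_2(z)-2q_2(w)|\le C(|z|^2+|w|^2).$$

Consider at most $Cn^2$ points $z_i\in B_1$, with probability weights $p_i$, such that $\sum p_iz_i=0$ and $\sum p_iz_iz_i^T=0$. Add the vectors $p_iz_i$ along a binary tree of depth at most $CL$. The errors in the additivity of $q_1$ total at most $C$ at each level, so $|\sum p_iq_1(z_i)|\le CL$.

Next, put $Y_i=\sqrt{p_i}X_iz_i$ with independent standard real Gaussians $X_i$, so that $\mathbb Eq_2(Y_i)=p_iq_2(z_i)$. For independent symmetric vectors $Y',Y''$,
$$|\mathbb Eq_2(Y'+Y'')-\mathbb Eq_2(Y')-\mathbb Eq_2(Y'')|\le C\,\mathbb E(|Y'|^2+|Y''|^2).$$
The same tree shows that $\sum p_iq_2(z_i)$ is within $CL$ of $\mathbb Eq_2(Y)$, where $Y=\sum Y_i$. Since $\mathbb EYY^T=0$, the Gaussian vectors $Y$ and $iY$ have the same law, so $\mathbb Eq_2(Y)=0$. Thus $\sum p_i\psi(z_i)\le CL$.

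Regard the bounded function $\psi$ as a function of $(z,zz^T)$, $z\in B_1$. By Carathéodory's theorem, its concave envelope is at most $CL$ at the origin. Averaging over cube roots of unity shows that the origin lies in the relative interior of the convex hull of these points. A supergradient there gives $q$ with $\psi\le\operatorname{Re}q+CL$. ∎

**Lemma 4.** *Let $f,g$ be entire and $f(z_0)\ne0$. Suppose that $|f|\le e^K|f(z_0)|$ and $|fg|\le S$ on $z_0+B_{2t}$. Then $|g|\le e^{2K}S/|f(z_0)|$ on $z_0+B_t$.*

*Proof.* Normalise $|f(z_0)|=1$ and restrict to a complex line through $z_0$. On the circle of radius $2t$,
$$\log|g|\le\log S-K+(K-\log|f|).$$
The last term is nonnegative and has mean at most $K$. The Poisson kernel is at most $3$ within half the radius. ∎

We now fix the parameters
$$h=\frac1{C_3L^3},\qquad m=C_1Lh,\qquad\eta=\frac1{C_2L},\qquad\mu=\frac m{\eta^2}=\frac{C_1C_2^2}{C_3}.\tag{8}$$
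The absolute constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order. In particular, $C_1/C_2$ and $\mu$ are as small as we need. The constants $C$ do not depend on these choices. Constants $C'$ may depend on $n$.

For $|\zeta_0|\le r$, define
$$[f,g]_{r,\zeta_0}=\sup_{|\zeta-\zeta_0|\le3r}|W_{f,g}(\zeta)|e^{-h|\zeta-\zeta_0|^2}+e^{-mr^2}\|g\|_m .$$
The next Lemma reduces the scale $r$ while revealing only $O(\log r)$ bits about $f$.

**Lemma 5.** *Let $r$ be sufficiently large in terms of $n$, and let $|\zeta_0|\le r$. Put $t=\eta r$ and $E=ht^2$. There is a list of at most $r^{C'}$ pairs $(\Phi,\zeta_1)$, with $\Phi$ linear and $|\zeta_1|\le2t$, having the following property. For every $f$ with $\|f\|_m\le1$ there are a pair in the list and a function $\tilde f$ with $\|\tilde f\|_m\le1$ such that, whenever $[f,g]_{r,\zeta_0}\le1$,*
$$|W_{f,g}(\zeta_0)-W_{\tilde f,\Phi g}(\zeta_1)|\le e^{-E},\qquad[\tilde f,\Phi g]_{2t,\zeta_1}\le1+2e^{-E}.$$

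*Proof.* Call $g$ admissible if $[f,g]_{r,\zeta_0}\le1$. Note that $LE\le mr^2=\mu t^2$. Since $r$ is large, factors $C't^{2n}$ can be absorbed into $e^{E}$.

Translating both functions translates $a$. We may thus assume that $\zeta_0=(0,b_0)$, with the growth bounds replaced by
$$\|f\|_{2m},\ \|g\|_{2m}\le e^{3\mu t^2}.\tag{9}$$
If $|W_{f,g}(\zeta_0)|\le e^{-E}$ for all admissible $g$, take $\Phi=0$ and $\tilde f=0$.

Otherwise this bound fails for some admissible $g_0$. Then (5) forces $|b_0|\le t$. Moreover $|W_{f,g_0}(\zeta_0)|\le\int|fg_0|e^{-|z|^2}dz$, and the region $|z|>t$ contributes at most $C'e^{6\mu t^2-t^2/2}$. Hence $|f(z_0)g_0(z_0)|\ge e^{-2E}$ for some $z_0\in B_t$. For every admissible $g$ and $|a|\le2r$, inequality (6) gives
$$|f(a)g(a)|\le t^{2n}e^{h|a|^2+4E}+8^ne^{38\mu t^2-t^2/4}\le e^{h|a|^2+5E}.\tag{10}$$

*Removing a Gaussian factor.* By (9), $\big|\log|f(z_0)|\big|\le7\mu t^2$. The function $u(z)=\log|f(z_0+z)/f(z_0)|$ is therefore at most $18\mu t^2$ on $B_r$. The corresponding function for $g_0$ has nonnegative circle means. So, by (10), the circle means of $u$ are at most $2h|z|^2+9E$.

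Lemma 3 thus applies to $u(50tz)/(5000E)$ with $R=1/(50\eta)$; its upper bound holds once $450C_1\le C_2$. We obtain a polynomial $q$ of degree at most two with
$$|fe^{-q}|(z_0)=1,\qquad|fe^{-q}|\le e^{CLE}\ \text{ and }\ |q|\le C\mu t^2\quad\text{on }z_0+B_{50t}.$$
Cauchy's estimates on complex lines give $|q(z)|\le C\mu(t^2+|z|^2)$ everywhere. They also give $|\nabla q(0)|\le t$ and a Hessian of norm at most $1/100$, with room to spare.

Round the real and imaginary parts of the coefficients of $q$ to multiples of $r^{-3}$. The upper bounds persist, $|fe^{-q}|(z_0)\ge1/2$, and only $r^{C'}$ polynomials can occur.

Put $f_1=e^{-q}f$ and $g_1=e^qg$. By (10) and Lemma 4, there is an absolute constant $K\ge3$, independent of $C_1,C_2,C_3$, such that for every admissible $g$
$$|f_1|,|g_1|\le e^{KLE}\ \text{ on }B_{20t},\qquad|f_1|,|g_1|\le e^{C\mu(t^2+|z|^2)}\ \text{ everywhere}.\tag{11}$$

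*Truncation.* Let $f_2,g_2$ be the Taylor polynomials of $f_1,g_1$ at the origin, of total degree $d=\lceil4KLE\rceil$. The homogeneous parts of degree $j$ are bounded by $e^{KLE}(|z|/20t)^j$. Taking $C_1\ge K+1$, we obtain
$$|f_1-f_2|\le2^{-d}e^{KLE}\ \text{ on }B_{10t},\qquad|f_2|\le2e^{KLE}\max\Big(1,\frac{|z|}{10t}\Big)^d\le2e^{KLE+m|z|^2/2},\tag{12}$$
and the same for $g_2$.

Take $H_\pm$ and $J$ from Lemma 2(ii). By (12), $\|H_+f_2\|_m,\|H_-g_2\|_m\le e^{2KLE}$. Define
$$\tilde f=e^{-2KLE}H_+f_2,\qquad\Phi g=e^{2KLE}H_-g_2,\qquad\zeta_1=J^{-1}\zeta_0 .$$
The pair $(\Phi,\zeta_1)$ depends on $f$ only through $q$. Also $|\zeta_1|\le2t$, $\|\tilde f\|_m\le1$ and
$$e^{-m(2t)^2}\|\Phi g\|_m\le e^{-4(C_1-K)LE}\le e^{-E}.\tag{13}$$

For $|\zeta|\le8t$, the definitions of $W$ and $H_\pm$ give
$$|W_{\tilde f,\Phi g}(\zeta)-W_{H_+f_1,H_-g_1}(\zeta)|\le\mathbb E\big|f_2(Z_+)\overline{g_2(Z_-)}-f_1(Z_+)\overline{g_1(Z_-)}\big| .$$
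Here $|Z_\pm|\le8t+|Z|+|X_\pm|$, where $Z$ has density $e^{-|z|^2}$ and $X_\pm$ are standard real Gaussian vectors, all independent. Put $S=|Z|^2+|X_+|^2+|X_-|^2$.

When $S\le t^2$, both points lie in $B_{10t}$, and the integrand is at most $3\cdot2^{-d}e^{2KLE}\le e^{-2E}$. When $S>t^2$, it is at most $e^{C\mu S}$ by (11) and (12), and this event contributes at most $C'e^{-t^2/5}$. The total is at most $e^{-E}$.

Finally, $W_{H_+f_1,H_-g_1}\simeq W_{f,g}\circ J$, and the ball of radius $6t$ about $\zeta_1$ lies in $\{|\zeta|\le8t\}$. Absorbing a phase into $\Phi$ and using (13) proves both claims. ∎

**Proposition 1 (Short lists).** *Fix $n$ and $\delta\in(0,1)$. For every sufficiently large $r$ there is a set $\Xi_r$ of at most $\exp(C_{n,\delta}\log^2r)$ bounded antilinear functionals on $\{g:\|g\|_m<\infty\}$ with the following property. If $\|f\|_h\le1$ and $\sup_{B_r}|f|\ge e^{-hr^2}$, then some $\xi\in\Xi_r$ satisfies, for all such $g$,*
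$$|W_{f,g}(0)-\xi(g)|\le\delta\sup_\zeta|W_{f,g}(\zeta)|e^{-h|\zeta|^2}.$$

*Proof.* By homogeneity, assume that the supremum is at most one. We first show that $[f,g]_{r,0}\le2$. For $t\ge r$, inequality (6) gives
$$\sup_{B_{5t}}|fg|\le t^{2n}e^{26ht^2}+8^n\|g\|_m\,e^{100mt^2-t^2/4}.$$
Choose $z_0\in B_r$ with $|f(z_0)|\ge e^{-hr^2}$, and apply Lemma 4 on $z_0+B_{4t}$ with $K=26ht^2$. For large $r$ this yields
$$\sup_{B_t}|g|\le e^{80ht^2}+\tfrac12\|g\|_m\qquad(t\ge r).$$
Since $m\ge81h$, it follows that $\|g\|_m\le2e^{80hr^2}\le e^{mr^2}$, as required.

Now apply Lemma 5 repeatedly, until the scale drops below a fixed $r_0=r_0(n,\delta)$. Each step at least halves the scale. We can therefore choose $r_0$ so that the numbers $e^{-E}$ sum to at most $\delta/8$, whatever the initial $r$. The bracket then stays below $4$, and the accumulated error is at most $\delta/2$. There are $O(\log r)$ steps, with at most $r^{C'}$ choices each.

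We end with a value $W_{f',g'}(\zeta')$, where $\|f'\|_m\le1$, $|\zeta'|\le r_0$ and $\|g'\|_m\le4e^{mr_0^2}$. The choices made determine both $\zeta'$ and the linear map $g\mapsto g'$. By Montel's theorem, the set $\{\|f'\|_m\le1\}$ is compact for $\|\cdot\|_{2m}$. By (5), we may replace $f'$ by a member of a fixed finite net at a further cost of $\delta/2$. The resulting functionals form $\Xi_r$. ∎

## 4. Joint measurability after noise and loss

For $\phi,\chi\in\mathcal F$, put
$$f(z)=\phi\big(\sqrt{h/150}\,z\big),\qquad g(z)=\chi\big(\sqrt{h/150}\,z\big),\qquad F_{f,g}(\zeta)=W_{f,g}(\zeta)e^{-h|\zeta|^2/2}.$$
The Cauchy–Schwarz inequality gives $\|f\|_{h/100}\le\|3^{-N/2}\phi\|$, and likewise for $g$. By (5), we can define a normal completely positive map $\mathcal T$ by
$$\langle\chi|\mathcal T(|\phi\rangle\langle\phi|)|\chi\rangle=c_n\int|F_{f,g}(\zeta)|^2d\zeta ,$$
where the constant $c_n>0$ is fixed below.

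For coherent states $\phi=|v\rangle$ and $\chi=|v'\rangle$, formula (4) shows that this is proportional to
$$\exp\Big[-\Big(\frac12-\frac{2+h}{300}\Big)|v+v'|^2-\frac{1+\Delta}2|v-v'|^2\Big],\qquad\Delta=\frac{h^2}{150(2+h)}.$$
On the other hand, $\langle v'|\mathcal A_\nu(|v\rangle\langle v|)|v'\rangle=(1+\nu)^{-n}e^{-|v-v'|^2/(1+\nu)}$. Hence, for a suitable $c_n$,
$$\mathcal A_\nu(X)=\int D_w\,\mathcal T(D_w^\dagger XD_w)\,D_w^\dagger\,dw,\qquad\nu=\frac{1-\Delta}{1+\Delta}\in\big[\tfrac12,1-\Delta\big].\tag{14}$$
Indeed, both sides are bounded on the trace class and agree on coherent states. The identity extends to all bounded $X\ge0$ by monotone convergence. We keep this value of $\nu$ until the end of the proof of Theorem 1.

**Proposition 2 (An exact model with rejection).** *There are a $\sigma$-finite standard Borel measure space $(\Lambda,\pi)$ and a measurable family $\psi_\lambda\in\mathcal F$ with*
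$$\Theta:=\int|\psi_\lambda\rangle\langle\psi_\lambda|\,\pi(d\lambda)\le C'3^{-N},$$
*such that every $\phi\in\mathcal F$ admits a representation*
$$\mathcal T(|\phi\rangle\langle\phi|)=\int P(\phi,\lambda)\,|\psi_\lambda\rangle\langle\psi_\lambda|\,\pi(d\lambda),\qquad0\le P(\phi,\lambda)\le(2/3)^n\langle\phi|3^{-N}|\phi\rangle .$$

*Proof.* Normalise $\|3^{-N/2}\phi\|=1$, and abbreviate $F_g=F_{f,g}$. Define the integer $k\ge0$ by $e^{-k-1}<\|f\|_{h/50}\le e^{-k}$. Since $\|f\|_{h/100}\le1$, there is a point $z_0$ with $h|z_0|^2\le100(k+1)$ and $|f(z_0)|\ge e^{-k-1}$.

Lemma 2(i) can translate $A_{f,g}$ arbitrarily and multiply it by the exponential of any linear form. For each $\zeta$ it therefore provides linear maps $f\mapsto f_\zeta$ and $g\mapsto g_\zeta$ such that
$$F_{f_\zeta,g_\zeta}(\zeta')\simeq F_g(\zeta+\zeta'),\qquad F_{f_\zeta,g_\zeta}(0)=F_g(\zeta).$$
Their parameters have size $O(|\zeta|)$. We may take $f_\zeta=e^{-C'|\zeta|^2}e^{p\cdot z}f(z+w)$ and put the compensating constant in $g_\zeta$. Then $\|f_\zeta\|_h\le1$. Evaluating at $z_0-w$ shows that $f_\zeta$ satisfies the hypotheses of Proposition 1 with
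$$r=r(k,\zeta)=\lceil C_{n,\delta}(1+k+|\zeta|)\rceil .$$

Let $\xi$ be the first member of $\Xi_r$ for which $\xi_\zeta(g):=\xi(g_\zeta)$ satisfies, for all $\chi$,
$$|\xi_\zeta(g)-F_g(\zeta)|\le\delta\sup_{\zeta'}|F_g(\zeta')|e^{-h|\zeta-\zeta'|^2/2}.\tag{15}$$
It exists by Proposition 1. The choice is Borel in $\zeta$, since countably many $\chi$ suffice to test (15). By (5), $|F_g(\zeta)|\le2^ne^{-k-h|\zeta|^2/4}\|3^{-N/2}\chi\|$. Consequently
$$|\xi_\zeta(g)|\le2^{n+1}e^{-k-h|\zeta|^2/6}\,\|3^{-N/2}\chi\|.\tag{16}$$

We next remove the error in (15). Let $\omega(\zeta)$ be the probability density proportional to $e^{-\sqrt{|\zeta|}}$. It satisfies $\omega*\omega\le C'\omega$. By (3) and the sub-mean value inequality,
$$|F_g(\zeta)|\le C'\int_{|\zeta'-\zeta|\le1}|F_g(\zeta')|\,d\zeta'.$$
The right side of (15) is thus at most $C'\delta\,(\omega*|F_g|)(\zeta)$, with $C'$ independent of $\delta$.

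It follows that, for bounded functions $\varphi_i$ of compact support, the functional
$$\sum_i\varphi_i(\zeta)F_{g_i}(\zeta')\ \longmapsto\ \int\sum_i\varphi_i(\zeta)\big[\xi_\zeta(g_i)-F_{g_i}(\zeta)\big]d\zeta$$
is well defined and has norm at most $C'\delta$ in $L^1(\omega(\zeta-\zeta')\,d\zeta\,d\zeta')$. The Hahn–Banach theorem gives an integral operator $U$, with kernel bounded by $C'\delta\,\omega(\zeta-\zeta')$, such that $\xi_\zeta(g)=((1+U)F_g)(\zeta)$ almost everywhere.

Fix $\delta$ small enough in terms of $n$. The Neumann series for $(1+U)^{-1}$ then gives
$$\int|F_g|^2d\zeta=\int|\xi_\zeta(g)|^2d\zeta+\operatorname{Re}\iint Y(\zeta,\zeta')\,\overline{\xi_\zeta(g)}\,\xi_{\zeta'}(g)\,d\zeta\,d\zeta' ,$$
where $Y$ is independent of $g$ and $|Y|\le\omega(\zeta-\zeta')/2$. By polarisation,
$$\int|F_g|^2d\zeta=\sum_{j=0}^3\iint\Big[\frac{\omega(\zeta-\zeta')}8+\frac{\operatorname{Re}(i^{-j}Y)}4\Big]\big|\xi_\zeta(g)+i^j\xi_{\zeta'}(g)\big|^2d\zeta\,d\zeta'.\tag{17}$$
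Each square bracket lies between $0$ and $\omega(\zeta-\zeta')$.

Let $\Lambda$ consist of all tuples $\lambda=(k,\zeta,\zeta',\xi,\xi',j)$ such that $\xi\in\Xi_{r(k,\zeta)}$ and $\xi'\in\Xi_{r(k,\zeta')}$ obey (16) at $\zeta$ and $\zeta'$ respectively. Give it the measure $\omega(\zeta-\zeta')\,d\zeta\,d\zeta'$, with counting measure in the other variables, and set
$$\langle\chi|\psi_\lambda\rangle=\xi(g_\zeta)+i^j\xi'(g_{\zeta'}).$$
None of this depends on $\phi$. After rescaling the measure by a constant, (17) is the required representation.

Finally, $|\Xi_{r(k,\zeta)}|\le\exp[C'\log^2(2+k+|\zeta|)]$. Hence
$$\sum_ke^{-2k}\iint e^{-h|\zeta|^2/3}\,\omega(\zeta-\zeta')\,|\Xi_{r(k,\zeta)}|\,|\Xi_{r(k,\zeta')}|\,d\zeta\,d\zeta'<\infty ,$$
and (16) gives the bound on $\Theta$. ∎

As in Barrett's model [5], rejected hidden states must receive a default answer. The next Proposition supplies one.

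**Proposition 3 (Strong loss leaves mostly heterodyne detection).** *Fix $n$ and $\delta\in(0,1)$. For every sufficiently small $\nu'>0$ there is $\tau\in(0,1/2]$ such that, for every POVM $\{M_x\}$,*
$$\mathcal A_{\nu'}\mathcal L_\tau^*(M_x)=(1-\delta)\int p(x|w)\,|w\rangle\langle w|\,dw+\delta M'_x ,$$
*where $p(x|w)$ are conditional probabilities and $\{M'_x\}$ is a POVM.*

*Proof.* We use multi-indices and the Fock basis $e_i=z^i/\sqrt{i!}$. Put $u=\nu'/(1+\nu')$. Writing $\mathcal A_{\nu'}$ as loss followed by amplification gives the Kraus operators [21]
$$(1+\nu')^{-n/2}\sqrt{\frac{u^{|i|+|j|}}{i!\,j!}}\ z^i(1+\nu')^{-N}\partial^j .$$
For $f,g\in\mathcal F$, put
$$f'=(1+\nu')^{-N}f=\sum_jc_je_j,\qquad S^2=(1+\nu')^n\langle g|\mathcal A_{\nu'}(|f\rangle\langle f|)|g\rangle .$$
Keeping a single Kraus operator gives
$$|\langle g|z^i\partial^jf'\rangle|\le S\sqrt{i!\,j!}\;u^{-(|i|+|j|)/2}.\tag{18}$$

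Put $K=2(n+1)u^{-3/2}$, and choose $\kappa>0$ with $\sum_{p\ge1}(4nK\kappa)^p\le\delta/8$. Call $f$ *good* if $\sum_{j\ne0}\kappa^{-2|j|}|c_j|^2\le|c_0|^2$. We claim that a good $f$ satisfies
$$\mathcal A_{\nu'}(|f\rangle\langle f|)\ge(1+\nu')^{-n}(1-\delta/8)^2\,|c_0|^2\,|0\rangle\langle0|.\tag{19}$$

Consider the operator
$$Q_l=\sum_{|j|\le l}\frac{(-1)^{|j|}z^j\partial^j}{j!}=\sum_{p\le l}(-1)^p\binom Np .$$
It fixes constants and annihilates degrees $1,\dots,l$. It multiplies each degree $p>l$ by a number of modulus at most $2^p$. For $|i|=l$, inequality (18) gives $|\langle g|e_iQ_lf'\rangle|\le SK^l$.

Put $T=\sup_i|\langle g|e_i\rangle|K^{-|i|}<\infty$. For $|j|=p>l$, the product $e_ie_j$ is $e_{i+j}$ times a number at most $2^p$. There are at most $n^p$ such indices $j$, and $|c_j|\le|c_0|\kappa^p$. Expanding $e_iQ_lf'$ therefore gives
$$|c_0|\,|\langle g|e_i\rangle|\le SK^l+|c_0|\,TK^l\sum_{p>l}(4nK\kappa)^p .$$
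Thus $(1-\delta/8)|c_0|T\le S$. Since $|\langle g|0\rangle|\le T$, this proves (19).

By refining the POVM, we may assume that $M_x=|\phi_x\rangle\langle\phi_x|$. The operators $(1-\tau)^{n/2}D_{\sqrt\tau w}\tau^{N/2}D_w^\dagger$ form a continuous Kraus family for $\mathcal L_\tau$, as one checks on coherent states. Hence
$$\mathcal A_{\nu'}\mathcal L_\tau^*(M_x)=(1-\tau)^n\int D_w\,\mathcal A_{\nu'}(|f_{x,w}\rangle\langle f_{x,w}|)\,D_w^\dagger\,dw,\qquad f_{x,w}=\tau^{N/2}D_{\sqrt\tau w}^\dagger\phi_x .$$

Fix $w$. The coefficients associated with $f_{x,w}$ satisfy $\sum_x|c_0|^2=1$ and $\sum_x|c_j|^2\le\tau^{|j|}$. The sum of $|c_0|^2$ over the outcomes that are not good is therefore at most $\sum_{j\ne0}(\tau/\kappa^2)^{|j|}$. This tends to zero with $\tau$, uniformly in $w$ and in the POVM.

For small $\nu'$ and then small $\tau$, inequality (19) consequently gives
$$\mathcal A_{\nu'}\mathcal L_\tau^*(M_x)\ge\int q_x(w)|w\rangle\langle w|\,dw,\qquad q_x\ge0,\quad\sum_xq_x(w)\ge1-\delta .$$
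Set $p(x|w)=q_x(w)/\sum_{x'}q_{x'}(w)$. The remainders are positive and sum to $\delta\,\mathbb I$. ∎

*Proof (of Theorem 1).* Let $\vartheta=\mathcal A_\nu(|0\rangle\langle0|)$. Since $1/2\le\nu\le1$, we have $\vartheta\ge2^{-n}3^{-N}$. By Proposition 2 we can choose $\delta>0$ so that
$$\Omega:=(1-\delta)\vartheta+\delta\,\mathcal T(\mathbb I)-\delta\,\Theta\ge0 .$$
Apply Proposition 3 with this $\delta$ and with $\nu'\le\Delta/2$.

The parent measurement $G$ has two kinds of outcomes. The outcome $(w,\lambda)$ has element $\delta D_w|\psi_\lambda\rangle\langle\psi_\lambda|D_w^\dagger\,\pi(d\lambda)\,dw$. The outcome $(w,*)$ has element $D_w\Omega D_w^\dagger\,dw$.

Given $\{M_x\}$, take $p$ and $M'_x$ from Proposition 3. Write $M'_x=\sum_i|\phi_{x,i}\rangle\langle\phi_{x,i}|$ and put
$$P_x(w,\lambda)=\sum_iP(D_w^\dagger\phi_{x,i},\lambda).$$
These functions can be chosen jointly measurable. Indeed, the valid choices of $P(\phi,\cdot)$ form nonempty weak\* compact sets with closed graph in $\phi$, so the Kuratowski–Ryll-Nardzewski selection theorem applies. Since $(2/3)^n\operatorname{tr}3^{-N}=1$,
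$$\sum_xP_x\le1,\qquad\int\sum_xP_x\,|\psi_\lambda\rangle\langle\psi_\lambda|\,\pi(d\lambda)=\mathcal T(\mathbb I).$$

On the outcome $(w,\lambda)$, answer $x$ with probability $P_x(w,\lambda)$. With the remaining probability, and always on $(w,*)$, draw the answer from $p(\cdot|w)$. By (14), the resulting element for the answer $x$ is
$$\delta\mathcal A_\nu(M'_x)+\int p(x|w)\,D_w\big[\delta\Theta-\delta\mathcal T(\mathbb I)+\Omega\big]D_w^\dagger\,dw .$$
The square bracket equals $(1-\delta)\vartheta$, so this element is exactly $\mathcal A_\nu\mathcal A_{\nu'}\mathcal L_\tau^*(M_x)$. Summing over $x$ also shows that $G$ is normalised.

Thus $\mathcal L_\tau\mathcal A_{\nu+\nu'}$ is incompatibility breaking, and
$$\nu+\nu'\le1-\Delta/2\le1-h^2/900 .$$
Further noise and further loss preserve this property. By (8), the Theorem follows with $c_0=1/(900C_3^2)$. ∎

## 5. Applications to EPR steering of multimode states

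Start from the two-mode squeezed vacuum proportional to $\sum_j(\epsilon/8)^{j/2}|jj\rangle$, and send Alice's mode through $\mathcal E_{\tau,(1-\epsilon)\tau}$. The resulting Gaussian state $\rho_{\epsilon,\tau}$ has CM
$$V_{AB}=\begin{pmatrix}[1+\tau(v+1-2\epsilon)]\,\mathbb I&\sqrt{\tau(v^2-1)}\,\sigma_z\\[2pt]\sqrt{\tau(v^2-1)}\,\sigma_z&v\,\mathbb I\end{pmatrix},\qquad v=\frac{8+\epsilon}{8-\epsilon},\tag{20}$$
where $\sigma_z=\operatorname{diag}(1,-1)$.

**Theorem 2 (One-way steerable Gaussian states).** *Let $\epsilon_n$ and $\tau_n$ be as in Theorem 1. For all sufficiently large $n$ and all $0<\tau\le\tau_n$, the $(n+n)$-mode Gaussian state $\rho_{\epsilon_n,\tau}^{\otimes n}$ has the following properties.*

*(i) It is unsteerable from $A$ to $B$ for all POVMs, including collective ones. Hence it is Bell local for all POVMs.*

*(ii) It is steerable from $B$ to $A$.*

*(iii) After a local filter on $A$, which succeeds with positive probability, it violates a Bell inequality.*

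Parts (ii) and (iii) follow the superactivation arguments of [22, 23]. We give the computation because the estimate must be uniform in $\tau$.

*Proof.* Part (i) follows from Theorem 1.

Write $\epsilon=\epsilon_n$ and $\nu=(1-\epsilon)\tau$. Comparing expectations in coherent states shows that $\rho_{\epsilon,\tau}$ is proportional to
$$T=e^{\gamma\hat a^\dagger\hat b^\dagger}x^{N_A}y^{N_B}e^{\gamma\hat a\hat b},\qquad x=\frac\nu{1+\nu},\quad y=\frac\epsilon8\Big(1-\frac\tau{1+\nu}\Big),\quad\gamma^2=\frac{\epsilon\tau}{8(1+\nu)^2}.$$
Here $\epsilon/16\le y\le\epsilon/8$ and
$$\frac{\gamma^2}{xy}=\frac{\tau}{\nu(1+\nu-\tau)}\ge1+\epsilon .$$
Also $\operatorname{tr}_BT=(1-y)^{-1}X^{N_A}$, where $X=x+\gamma^2/(1-y)$.

Apply to Alice's mode a filter proportional to $|0\rangle\langle0|+s|1\rangle\langle1|$, with $s=\gamma/X$. The filtered state has fidelity at least $\Gamma/2$ with $(|00\rangle+|11\rangle)/\sqrt2$, where
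$$\Gamma=(1-y)\frac{(1+s\gamma)^2}{1+s^2X}=(1-y)\Big(1+\frac{\gamma^2}X\Big).$$
The bounds above give
$$\frac{\gamma^2}X\ge\frac{(1+\epsilon)y(1-y)}{1+\epsilon y}\ge y(1+5y),\qquad\text{so}\qquad\Gamma\ge1+3y^2\ge1+\frac{\epsilon^2}{100}.$$

Let Bob map each mode to a qubit by a channel that acts as the identity on the span of $|0\rangle$ and $|1\rangle$, and resets the complement. This does not lower the fidelity. From $n$ copies we obtain a state on $\mathbb C^d\otimes\mathbb C^d$, $d=2^n$, whose fidelity $F$ with the maximally entangled state obeys
$$dF\ge(1+\epsilon_n^2/100)^n\ge\exp\big(c_0^2\,n/(200L^{12})\big).\tag{21}$$

Suppose that the original state were unsteerable from $B$ to $A$. Filters on the trusted side and channels on the untrusted side preserve this property, so the new state would be unsteerable too. Let Alice measure in an orthonormal basis $\{v_j\}$ and Bob in the conjugate basis. Their outcomes agree with probability at least $F$.

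In a local hidden state model, this probability is at most $\int\max_j\langle v_j|\sigma_\lambda|v_j\rangle\,\pi(d\lambda)$. Average over Haar-random bases, as in [1]. For a pure $\sigma_\lambda$ the overlaps are uniform on the simplex, and their maximum has mean $d^{-1}\sum_{j\le d}1/j$. By convexity, the same bound holds for mixed states. Hence $dF\le1+n\log2$. This contradicts (21) for large $n$ and proves (ii).

For (iii) we use the following consequence of the Khot–Vishnoi game [23, 24]. There is an absolute constant $C$ such that, for $d$ a power of two, every isotropic state with fidelity $F>C(\log d)^2/d$ violates a Bell inequality. Twirling preserves both fidelity and Bell locality. By (21), the filtered state is therefore nonlocal for large $n$. ∎

The proof shows why the dependence of Theorem 1 on $n$ matters. It needs $n\epsilon_n^2$ to dominate $\log n$, which an unspecified positive margin for each $n$ would not provide.

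The steering in Theorem 2 is invisible to the log-determinant criterion used in [8]. For (20), the Schur complement of Bob's block is $[1+\tau(1-2\epsilon+1/v)]\,\mathbb I$, which is a valid CM. Gaussian measurements therefore steer these states in neither direction.

## 6. Conclusions

We have shown that one-way steering occurs among multimode Gaussian states with no restriction on the measurements. The same states separate steering from Bell nonlocality. They also display hidden nonlocality for general measurements, a phenomenon established for finite-dimensional states in [25].

The underlying channel theorem limits protocols with an untrusted receiver. In its range of parameters, no measurement on a single block of $n$ output modes can demonstrate steering, whatever the input state, although the channel transmits entanglement.

Two questions remain open. Our examples need many modes, and we do not know whether a two-mode Gaussian state can be one-way steerable for all measurements. We also do not know whether, for every $\epsilon<1$, the single-mode channel $\mathcal E_{\tau,(1-\epsilon)\tau}$ becomes incompatibility breaking at small $\tau$. A positive answer for some $\epsilon>1/2$ would give two-mode examples whose steerable direction is detected by homodyne measurements. At $\epsilon=1$ the answer is negative [11].
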